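# The Price of Few Rounds in Reconstructing Chain Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain function models a cascade of $n$ genes that regulates a target gene. We wish to identify the function by noiseless experiments, each perturbing at most $q\le n$ genes. How many experiments are required if they must be scheduled in $r$ rounds? For a known set of regulators we determine this number up to polylogarithmic factors, for all $q\ge2$ and all $r$. It is $n^2/q+n^{1+1/\rho}$, where $\rho=r$ for Monte Carlo schemes, $\rho=\max\{1,r-1\}$ for Las Vegas schemes, and $\rho=\lceil r/2\rceil$ for deterministic schemes. Thus, in contrast to comparison sorting, randomization changes the exponent, and without it only every second round lowers the exponent. With unlimited rounds the number is $\Theta(n^2/q+n\log n)$, which closes a gap left by Gat-Viks, Karp, Shamir, and Sharan. We also treat unknown regulators, for deterministic schemes with unlimited rounds and for Monte Carlo schemes with at least two rounds.

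**Key words.** network reconstruction, decision lists, adaptivity, lower bounds

**AMS subject classifications.** 68Q17, 68Q32, 62K99

## 1. Introduction

We consider the following search problem. Some genes are arranged in an unknown order, and each has one of two colors. An *experiment* selects a set of genes and reports the color of its least member. The size of the set is the *order* of the experiment. The task is to find the colors and the relative position of every two genes of different colors.

This is the reconstruction problem for the *chain functions* that Gat-Viks and Shamir [9] proposed as a model of gene regulation. When several regulators in a cascade are perturbed, the one nearest to the target dictates the target's state. In the language of learning theory, the task is to learn a monotone decision list from membership queries of bounded weight.

Gat-Viks, Karp, Shamir, and Sharan [8] studied the number of experiments required. For $n$ known regulators they gave a two-round scheme with $O(n^2)$ experiments of order at most 2. They also gave a sequential scheme with $O(n^2\log q/q)$ experiments of order at most $q$, and proved it optimal for $q=\Theta(n)$. For $n$ regulators hidden among $N$ genes and $q\le n$, their bounds are $O(nN/q+n^2\log q/q)$ and $\Omega(N/q+nN/q^2+n\log N)$. Two questions remain. How much can experiments of order $q$ save? And how much of the saving survives when experiments are run in a few parallel batches? We know of no later work that answers either question.

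The closest model in which rounds are well understood is comparison sorting. For fixed $r$, sorting in $r$ rounds takes $n^{1+1/r}$ comparisons up to logarithmic factors, with or without randomization [2, 3, 12, 14]. Gelles, Lotker, and Mallmann-Trenn [10] consider one and two rounds of queries that return the entire order of a set, whereas an experiment returns one bit. The case $q=2$ of our problem, with unlimited rounds, is the bipartite sorting problem of Goswami and Jacob [11]; see also [13]. Abasi and Bshouty [1] compare deterministic and randomized schemes with few rounds for learning graphs.

Our main result (Theorem 15) is that for known regulators and $2\le q\le n$, the optimal cost in $r$ rounds is $n^2/q+n^{\gamma}$ up to polylogarithmic factors, with the following exponents $\gamma$.

| Rounds | 1 | 2 | 3 | 4 | 5 | $r\ge2$ |
|---|---|---|---|---|---|---|
| Monte Carlo | 2 | 3/2 | 4/3 | 5/4 | 6/5 | $1+1/r$ |
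| Las Vegas | 2 | 2 | 3/2 | 4/3 | 5/4 | $1+1/(r-1)$ |
| Deterministic | 2 | 2 | 3/2 | 3/2 | 4/3 | $1+1/\lceil r/2\rceil$ |

For fixed $r$ the lower bounds lose no logarithmic factor. In particular, the quadratic scheme of [8] is optimal up to a constant among error-free two-round schemes of any order.

With unlimited rounds and $q\le n$, we show that the deterministic cost is $\Theta(nN/q+n\log N)$ for at most $n$ regulators among $N$ genes. For larger $q$ one further term appears, the length of a superimposed code.

Section 2 describes the model, and section 3 treats unlimited rounds. Sections 4 and 5 treat deterministic and randomized schemes with $r$ rounds.

## 2. Chain functions

We adopt the assumptions of [8]. Experiments are noiseless, the wild-type states are known, and all regulators other than $g_n$ have wild-type state 1. Logarithms are to base 2, implied constants are absolute, and $n\ge10$.

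*Colors and blocks.* Let $g_1,\dots,g_n$ be the regulators, starting next to the target, and let $w$ be the wild-type output. Call a gene *red* if perturbing it alone changes the output, and *blue* otherwise. These are the types $\bar W$ and $W$ of [8]. We also call the outputs $\bar w$ and $w$ red and blue. The gene $g_n$ is red, and nonregulators are blue.

Put $g_1<\dots<g_n$ and place the nonregulators above $g_n$. By [8, Proposition 1], the output of perturbing a nonempty set is the color of its least gene. Conversely, the control pattern can be chosen to give any sequence of colors that ends in red. So every colored order with a red gene represents a chain function, whose regulators are the genes up to the greatest red one.

A *mixed pair* consists of two genes of different colors. A *block* is a maximal interval of one color. Two colored orders give the same function iff they agree on all colors and mixed pairs, that is, iff they have the same sequence of colored blocks. To *sort* a set of genes is to find this sequence.

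*Experiments.* An experiment on one gene is a *typing*, and an experiment on a mixed pair is a *comparison*. If all genes of $S$ have the color opposite to that of $x$, we *test $x$ against $S$* by perturbing $S\cup\{x\}$. The test is *negative* if the output is the color of $x$, which happens iff $x<y$ for all $y\in S$. Otherwise it is *positive*.

*Schemes.* A scheme of order $q$ uses experiments of order at most $q$. An $r$-round scheme always finishes within $r$ batches of experiments, each chosen using only the outputs of earlier batches. Its *cost* is the maximum, over inputs, of the expected number of experiments. A *Las Vegas* scheme is randomized and always correct. A *Monte Carlo* scheme errs with probability at most $1/3$ on each input. We do not count computation.

For $n$ known regulators, our upper bounds sort an arbitrary colored order on $n$ genes of unknown colors. Our lower bounds concern sorting $a=\lfloor (n-1)/2\rfloor$ red and $a$ blue genes of known colors. They transfer to chain functions by placing $n-2a$ known red genes on top. Hence they hold even if the types and $g_n$ are given.

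## 3. Reconstruction with unlimited rounds

### 3.1. Known types

We begin with a pooled version of topological sorting by depth-first search.

**PROPOSITION 1.** *Suppose that the colors of $N$ genes are known, $k$ of them are red, and at most $n$ are regulators. There is a deterministic scheme of order $q\ge2$ and cost at most $k(N-k)/(q-1)+O(n\log q)$.*

*Proof. Algorithm:* We remove the genes one at a time, using a stack. Whenever the stack is empty, push a remaining red gene. If there is none, list the remaining genes last and stop.

Let $x$ be the top of the stack, and let $Y$ be the set of remaining genes of the other color that $x$ has not yet *cleared*. If $Y$ is empty, pop $x$, remove it, and append it to the list. Otherwise test $x$ against $\min\{q-1,|Y|\}$ genes of $Y$. If the test is negative, $x$ clears these genes. If it is positive, find some $y<x$ among them by binary search and push $y$.

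A gene is removed only after clearing all remaining genes of the other color, so the list orders every mixed pair correctly.

*Complexity:* The stack decreases from its bottom, which is red. Hence only regulators are pushed, each at most once. Positive tests and binary searches therefore cost $O(n\log q)$. Among the other tests, each regulator has at most one against fewer than $q-1$ genes. Each of the rest clears $q-1$ new mixed pairs. ∎

The next bound extends the argument of [8, Proposition 4] to all orders. Although an experiment may contain about $q^2/4$ mixed pairs, it checks fewer than $q$ of them.

**PROPOSITION 2.** *Sorting $a$ red and $b$ blue genes of known colors with order $q$ has cost at least $ab/(q-1)$ for error-free schemes, and at least a third of this for Monte Carlo schemes. This holds even if at most $a+1$ genes are regulators.*

*Proof.* Let $\pi$ put all red genes below all blue genes. For red $x$ and blue $y$, let $\pi_{xy}$ consist of the other red genes, then $y$, then $x$, and then the other blue genes. An experiment distinguishes $\pi_{xy}$ from $\pi$ iff it contains $y$ and its only red gene is $x$. So it does this for at most $q-1$ pairs.

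On input $\pi$, an error-free scheme must distinguish every $\pi_{xy}$. A Monte Carlo scheme must distinguish each with probability at least $1/3$, since otherwise it would answer $\pi$ on input $\pi_{xy}$ with probability greater than $1/3$. ∎

**THEOREM 3.** *For $n$ known regulators, order $2\le q\le n$, and unlimited rounds, the optimal cost is $\Theta(n^2/q+n\log n)$ for all three kinds of schemes. If $q=o(n/\log n)$, the optimal error-free cost is $(1+o(1))\,n^2/(4(q-1))$.*

*Proof.* For the upper bounds, type all genes and apply Proposition 1. Proposition 2 gives the quadratic lower bounds. Finally, there are $(a!)^2$ alternating orders that begin with a red gene. A scheme of cost $M$, stopped after $6M$ experiments, succeeds with probability at least $1/2$. Thus $2^{6M}\ge (a!)^2/2$, and $M=\Omega(n\log n)$. ∎

### 3.2. Unknown regulators

Call a family of subsets of the $N$ genes *isolating* if, for every $n$-set $T$ and every $x\in T$, some member meets $T$ exactly in $\{x\}$. Let $t(N,n,q)$ be the least size of an isolating family whose members have size at most $q$. This is the length of an optimal superimposed code with bounded pools. Its use in the lower bound below follows De Bonis and Vaccaro's argument for group testing with inhibitors [5].

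**THEOREM 4.** *For at most $n$ regulators among $N\ge n$ genes, order $2\le q\le N$, and unlimited rounds, the optimal deterministic cost is*
$$\Theta\big(t(N,n,q)+nN/q+n\log N\big).$$

*Proof.* Process the members of an optimal isolating family in turn. Delete the known red genes from the current member and perturb the rest. If the output is red, find a new red gene by binary search and repeat with the same member. The search works because a set with red output has a half with red output. Each red gene lies in a member with no other regulator, so all red genes are found. This costs $t(N,n,q)+O(n\log q)$, and Proposition 1 completes the reconstruction.

Proposition 2 with $a=\lfloor n/2\rfloor$ and $b=N-a$ gives $\Omega(nN/q)$. There are $N!/(N-n)!\ge N^{n/2}$ alternating chains of length $n$, which gives $\Omega(n\log N)$.

For the remaining term, consider the chains formed by an $n$-set $T$ whose greatest gene $x$ is its only red gene. Such a chain outputs red on $Q$ iff $Q\cap T=\{x\}$. Answer blue until at most one of these chains is consistent with the answers. The scheme cannot stop earlier. Its experiments, together with at most one singleton, then form an isolating family. ∎

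Singletons show that $t(N,n,q)\le N$, so this term can be omitted when $q\le n$. On the other hand, $t(N,n,q)=\Omega(n^2\log N/\log n)$ for $N\ge n^2$ and every $q$ [6, 7]. Hence the deterministic $O(n\log N)$ bound of [8, Proposition 11] fails without its assumption that $g_n$ is known.

## 4. Deterministic reconstruction in $r$ rounds

### 4.1. A reconstruction scheme

We need two standard probabilistic constructions. The first is a pooling design of the kind used in two-stage group testing [4].

Put $\lambda=2\lceil\log n\rceil$. Let $Y$ be a set of at most $n$ genes of the color opposite to that of $x$. A *$d$-design* for $(x,Y)$ consists of $\lambda$ partitions of $Y$, each into $4d$ possibly empty pools. In a *random* design, all assignments of genes to pools are uniform and independent.

We test $x$ against every nonempty pool. After cutting the pools into pieces of size at most $q-1$, this takes one round and at most
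$$\lambda\big(4d+|Y|/(q-1)\big)\tag{1}$$
experiments of order at most $q$. A gene *survives* if all its pools are positive. Every gene that does not survive is greater than $x$.

**LEMMA 5.** *Let $D=\{y\in Y:y<x\}$.*

(a) *If $|D|\le d$, the survivors of a random $d$-design are exactly $D$ with probability at least $1-n^{-3}$.*

(b) *Some $d$-design, depending only on $Y$ and $d$, leaves fewer than $2d$ survivors whenever $|D|\le d$.*

*Proof.* Given the pools of the members of $D$, the other genes survive independently, each with probability at most $4^{-\lambda}\le n^{-4}$. This proves (a). For (b), there are at most $(n+1)^dn^d$ choices of $D$ and of $d$ further genes, and $(n+1)^dn^dn^{-4d}<1$. ∎

The second construction is a sequence of expanding graphs, as in Pippenger's algorithm for sorting in rounds [14]. Fix $j\ge1$, and for $0\le i\le j$ put
$$K=n^{1/j},\qquad s_i=\lceil n/K^i\rceil,\qquad p_i=\min\{1,\,3\ln n/s_i\},\qquad \Delta=\lceil 26K\ln n\rceil.$$
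Then $s_0=n$, $s_j=1$, and $p_is_{i-1}\le 6K\ln n$. A sum $Z$ of independent indicator variables has $\mathbb E e^Z\le e^{2\mathbb EZ}$, and hence
$$\Pr[Z\ge 2\mathbb EZ+z]\le e^{-z}.\tag{2}$$

**LEMMA 6.** *For $1\le i\le j$ there is a graph $H_i$ on the $n$ genes with the following properties.*

(a) *Any two disjoint sets of size $s_i$ are joined by an edge.*

(b) *Any two disjoint sets $X,Y$ with $|X|\le2s_{i-1}$ are joined by at most $\Delta(|X|+|Y|)$ edges.*

*Proof.* Include each edge independently with probability $p_i$. Property (a) is certain if $p_i=1$. Otherwise it fails with probability at most $n^{2s_i}e^{-3s_i\ln n}\le1/n$.

In (b), the expected number of edges is at most $12K|Y|\ln n$. Apply (2) with $z=2(|X|+|Y|)\ln n$. The total failure probability is at most $\sum_{u,v\ge1}n^{-u-v}=(n-1)^{-2}$. ∎

The graph $H_j$ is complete. The graph $H_1$ has at most $2\Delta n$ edges, by (b) applied to a maximum cut.

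**PROPOSITION 7.** *For $q\ge2$ and $j\ge1$, a deterministic scheme of order $q$ sorts $n$ genes in $2j-1$ rounds at cost $O\big((n^2/q)\log n+jn^{1+1/j}\log^3n\big)$.*

*Proof. Algorithm:* In round 1, type all genes and perturb each edge of $H_1$. Then perform stages $i=2,\dots,j$. Stage $i$ uses two rounds and determines the order of every mixed edge of $H_i$.

At the start of stage $i$, choose any linear order $\sigma$ that agrees with the true order on the mixed edges of $H_{i-1}$. Bisect $\sigma$ recursively. Each bisection gives two *rectangles* $(X,Y)$. Here $X$ consists of the genes of one color in the lower half, and $Y$ of the genes of the other color in the upper half. Each mixed pair lies in exactly one rectangle, and each gene in at most $\lceil\log n\rceil$.

For each rectangle and each $x\in X$, let $Y_x$ be the set of $y\in Y$ such that $xy$ is an edge of $H_i$ but of no earlier graph. In the first round, apply the design of Lemma 5(b) to $(x,Y_x)$ with $d=2\Delta$. In the second, compare $x$ with every survivor. This determines all the required pairs.

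*Complexity:* Fix a rectangle and put $s=s_{i-1}$. Call $x\in X$ *heavy* if more than $2\Delta$ genes of $Y_x$ are smaller than $x$. We claim that fewer than $2s$ genes are heavy.

Let $P$ consist of the $\min\{s,|Y|\}$ smallest genes of $Y$ in the true order. Suppose that $s$ genes of $X$ each exceed some gene of $Y\setminus P$. Then $|P|=s$, and these genes exceed all of $P$. By Lemma 6(a), one of them is joined to $P$ in $H_{i-1}$, and $\sigma$ orders that edge incorrectly. So there are fewer than $s$ such genes.

Every other heavy gene has more than $2\Delta$ neighbors in $P$ in the graph $H_i$. Any $s$ of them would send more than $\Delta(s+|P|)$ edges to $P$, contrary to Lemma 6(b). This proves the claim.

By the claim and Lemma 6(b), the heavy genes need at most $\Delta(|X|+|Y|)$ comparisons in total. Every other gene of $X$ needs fewer than $4\Delta$. Summing over rectangles and using (1), the stage costs
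$$O(n\Delta\lambda\log n)+\frac{\lambda}{q-1}\sum|Y_x|.$$
Over all stages, $\sum|Y_x|\le n^2$, because no pair is used twice. ∎

### 4.2. A lower bound

The scheme spends two rounds for each factor of $K$, where comparison sorting spends one. We now show that this cannot be avoided. An adversary can survive two rounds while keeping most of the blue genes, and a suitable fraction of the red genes, completely unconstrained.

An *$(a,b,r,M)$-scheme* is a deterministic scheme that sorts $a$ red and $b$ blue genes of known colors in $r$ rounds, using at most $M$ experiments of arbitrary order in each round.

**LEMMA 8.** *Suppose that an $(a,b,r,M)$-scheme exists, with $r\ge2$ and $b,M\ge1$. Let $0<\varepsilon<1/3$, and let $1\le a'\le a$ be an integer with $2Ma'\le\varepsilon^2ab$. Then an $(a',b',r-2,M)$-scheme exists for some $b'\ge(1-3\varepsilon)b$.*

*Proof.* Let $A$ and $B$ be the sets of red and blue genes. We may assume that every experiment contains both colors. In each experiment, designate one red gene as its *owner*.

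*The first round.* For $Z\subseteq B$, let $\mathcal F$ be the family of first-round experiments that avoid $Z$, and put $\omega=\sum_{Q\in\mathcal F}|Q\cap B|$. If $Z$ includes each blue gene independently with probability $\varepsilon$, then
$$\mathbb E\,\omega\le M\max_v v(1-\varepsilon)^v\le M/(e\varepsilon).$$
So $|Z|/(\varepsilon b)+e\varepsilon\omega/M$ has expectation at most 2. We can therefore fix $Z$ with $|Z|\le2\varepsilon b$ and $\omega\le M/\varepsilon$.

Answer red to the experiments in $\mathcal F$ and blue to the others. These answers agree with $Z<A<B\setminus Z$, and they determine the family $\mathcal G$ of second-round experiments.

*The second round.* Charge $|Q\cap B|$ to the owner of each $Q\in\mathcal F$, and charge 1 to the owner of each $Q\in\mathcal G$. The total charge is at most $2M/\varepsilon$. Let $A'$ consist of the $a'$ least charged red genes. Their total charge is at most $2Ma'/(\varepsilon a)\le\varepsilon b$.

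Let $T$ be the set of blue genes that occur in members of $\mathcal F$ owned by genes of $A'$. For each member of $\mathcal G$ that is owned by a gene of $A'$ and has a blue gene outside $Z\cup T$, put one such gene into a set $Z'$. Then $|T|+|Z'|\le\varepsilon b$, so $B'=B\setminus(Z\cup Z'\cup T)$ has at least $(1-3\varepsilon)b$ genes.

Consider all orders of the form
$$Z\;<\;A\setminus A'\;<\;Z'\;<\;A'\cup B'\;<\;T,\tag{3}$$
with $A'\cup B'$ ordered arbitrarily.

A member of $\mathcal F$ either meets $A\setminus A'$, or has its owner in $A'$ and all its blue genes in $T$. In both cases its output is red. Thus all orders (3) agree with the first-round answers.

A member of $\mathcal G$ that meets one of the first three parts of (3) has a fixed output. Any other member has its owner in $A'$. By the choice of $Z'$, all its blue genes lie in $T$, so its output is red. Thus all orders (3) give the same second-round answers.

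*The remaining rounds.* An experiment that meets one of the first three parts, or avoids $A'\cup B'$, has a known output. Any other experiment has the same output as its intersection with $A'\cup B'$. The last $r-2$ rounds therefore give a scheme that sorts $A'\cup B'$. ∎

**PROPOSITION 9.** *Let $j=\lceil r/2\rceil$. A deterministic $r$-round scheme of any order that sorts $a$ red and $a$ blue genes has cost at least $a^{1+1/j}/(288j^2)$.*

*Proof.* Let $M$ be the cost, and regard the scheme as having $2j$ rounds. Put $\varepsilon=1/(6j)$ and $L=\lceil144j^2M/a\rceil$.

Suppose that $L^j\le a$. Apply Lemma 8 a total of $j$ times, retaining $\lfloor a/L^i\rfloor\ge1$ red genes after the $i$th application. The number of blue genes stays at least $(1-3\varepsilon)^ja\ge a/2$. The hypothesis of the lemma holds each time, because $2M/L\le\varepsilon^2a/2$. We end with a scheme that orders a mixed pair in zero rounds, which is impossible.

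Hence $L>a^{1/j}$. In particular $L\ge2$, so $L\le288j^2M/a$. ∎

## 5. Using randomization

### 5.1. Reconstruction schemes

Random pivots, which are also used in parallel sorting [3], allow us to gain a factor of $K$ in every round. The levels in the next proof are a variant of the buckets of [11].

**LEMMA 10.** *Let $S$ meet every set of $s$ genes that are consecutive among the genes of one color. Suppose that all colors are known, as is the order of every mixed pair that meets $S$. Then we can compute, for each gene $x$, a set $Y_x$ of genes of the other color with the following properties.*

(a) *Every mixed pair can be written as $(x,y)$ with $y\in Y_x$.*

(b) *Fewer than $s$ genes of $Y_x$ are smaller than $x$.*

*Proof.* Let $T_1,\dots,T_m$ be the blocks of the order restricted to $S$. These are known. Their least genes cut the full order into intervals $I_0,\dots,I_m$, where $I_k$ begins at $\min T_k$ for $k\ge1$. Give $I_k$ the color of $T_k$. Give $I_0$ the color opposite to that of $T_1$, or either color if $S$ is empty. For $x\in I_k$, define the *level* $\ell(x)$ to be $k$ if $x$ has the color of $I_k$, and $k+1$ otherwise.

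The levels can be computed. Let $k$ be the largest index such that $T_k$ has the color opposite to that of $x$ and contains a gene smaller than $x$. Then $x$ lies in $I_k$ or $I_{k+1}$, and $\ell(x)=k+1$ in both cases. If there is no such index, $\ell(x)$ is 0 when $x$ has the color of $I_0$, and 1 otherwise.

Let $Y_x$ consist of the genes of the other color whose level is greater than $\ell(x)$. Genes of different colors have levels of different parity, which gives (a).

Suppose that $x\in I_k$, $y\in Y_x$, and $y<x$. Then $\ell(y)>k$, so $y$ lies in $I_k$ and has the color opposite to that of $I_k$. The genes with these two properties are consecutive within their color and avoid $S$. This gives (b). ∎

**PROPOSITION 11.** *For $q\ge2$ and $1\le j\le\log n$, a $j$-round Monte Carlo scheme of order $q$ sorts $n$ genes with error probability at most $3/n$ and cost $O\big((n^2/q)\log^2n+n^{1+1/j}\log^3n\big)$. A $(j+1)$-round Las Vegas scheme attains the same cost bound.*

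*Proof. Algorithm:* Use the parameters of section 4.1. Draw independent samples $S_1,\dots,S_j$, where $S_i$ includes each gene independently with probability $p_i$. The sample $S_j$ contains all genes. Round $i$ is meant to determine every mixed pair that meets $S_i$.

In round 1, type all genes and perturb every pair that meets $S_1$. In round $i\ge2$, compute the sets $Y_x$ of Lemma 10 from $S_{i-1}$. For $x\in S_i$, apply a random $s_{i-1}$-design to $(x,Y_x)$. For $x\notin S_i$, apply a random $\Delta$-design to $(x,Y_x\cap S_i)$. Declare the survivors smaller than $x$ and the other tested genes greater. If the declarations become inconsistent, stop.

*Correctness:* Suppose that round $i-1$ is correct. Round $i$ can then fail in three ways.

1. The sample $S_{i-1}$ violates the hypothesis of Lemma 10 for $s=s_{i-1}$. This has probability at most $n(1-p_{i-1})^{s_{i-1}}\le n^{-2}$.
2. The hypothesis holds, but some $Y_x\cap S_i$ has more than $\Delta$ genes smaller than $x$. For each $x$, the expected number of such genes is at most $6K\ln n$. By (2), this has total probability at most $n^{-2}$.
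3. Neither event occurs, but some design leaves a false survivor. By Lemma 5(a), this has probability at most $n^{-2}$.

The error probability is therefore at most $3j/n^2\le3/n$.

*Complexity:* Round 1 has expected cost $O(nK\log n)$. By (1), whether or not an error has occurred, round $i\ge2$ uses at most
$$\lambda\big(4s_{i-1}|S_i|+4\Delta n+n^2/(q-1)\big)$$
experiments. Since $s_{i-1}\mathbb E|S_i|\le6nK\ln n$, the cost bound follows.

For the Las Vegas scheme we add a verification round, as in [1]. It compares every mixed pair whose order has not been established by a comparison or a negative test. The result is always correct. If no failure occurred, at most $ns_{j-1}\le2nK$ pairs remain. So the added expected cost is at most $2nK+3n$. ∎

### 5.2. Lower bounds

Fix a Monte Carlo or Las Vegas $r$-round scheme, of any order and of cost $M$, that sorts $a$ red and $a$ blue genes. Proposition 2 with $q=2a$ gives $M\ge a/6$. Put
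$$\varepsilon=\frac1{32r},\qquad L=32r\left\lceil\frac{16M}{a}\right\rceil\le\frac{1024\,rM}{a}.\tag{4}$$

Let $0\le h\le r$. Give each gene a *key* consisting of $h$ uniform digits from $\{1,\dots,L\}$, followed by a real *tie-breaker*. The tie-breaker has a continuous distribution that may depend on the color. All coordinates are independent, and the genes are ordered lexicographically. The $L^h$ digit strings divide the genes into *cells*.

**LEMMA 12.** *Suppose that $L^h\le a/32$. There is a random set of exposed genes with the following properties. Call the other genes hidden, and let the view consist of the scheme's coins, all digits, and the exposed genes with their tie-breakers.*

(a) *Given the view, the hidden tie-breakers are independent and have their original distributions.*

(b) *Changing hidden tie-breakers does not change any output in the first $h$ rounds.*

(c) *Let cell $c$ have $\alpha_c$ hidden red and $\beta_c$ hidden blue genes. Then $\mu=\sum_c\min\{\alpha_c,\beta_c\}$ satisfies $\mathbb E\mu\ge3a/4$.*

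*Proof.* Disclose the coins first. In step $i=1,\dots,h$, disclose the $i$th digit of every gene. Then expose a hidden gene $x$, by disclosing its entire key, if either of the following holds.

1. Its $i$th digit is at most $\varepsilon L$.
2. In some experiment of round $i$, the least $i$-digit prefix is shared by $x$ and another gene.

By induction, the experiments of round $i$ are determined by what was disclosed before step $i$. After the step, the least prefix in each of them belongs either to a single gene or only to exposed genes. Thus their outputs are determined too. Every decision to expose a gene depends only on disclosed data. This proves (a) and (b).

Rule 1 exposes at most $2a\varepsilon h\le a/16$ genes in expectation. For rule 2, condition on what was disclosed before step $i$, and fix an experiment $Q$ of round $i$. Let $Q'$ be the set of its genes with the least $(i-1)$-digit prefix, and suppose that $v$ of them are hidden.

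For $Q$ to expose one of these genes $x$ when rule 1 does not, the other $v-1$ hidden genes must have $i$th digits above $\varepsilon L$. Also, the digit of $x$ must equal the least digit in $Q'\setminus\{x\}$. So the expected number of such genes is at most
$$v(1-\varepsilon)^{v-1}/L\le1/(\varepsilon L).$$
Summed over all experiments, this is at most $M/(\varepsilon L)\le a/16$.

Let $R_c$ and $B_c$ count all red and all blue genes in cell $c$. Their difference has mean 0 and variance at most $2a/L^h$. Hence
$$\mathbb E\sum_c\min\{R_c,B_c\}=a-\tfrac12\sum_c\mathbb E|R_c-B_c|\ge a-\tfrac12\sqrt{2aL^h}\ge\tfrac78a.$$
Each exposed gene lowers this sum by at most 1, which gives (c). ∎

**PROPOSITION 13.** *A Monte Carlo $r$-round scheme of any order that sorts $a$ red and $a$ blue genes has cost $\Omega(a^{1+1/r}/r)$.*

*Proof.* Take $h=r$, with all tie-breakers uniform in $(0,1)$. Suppose that $L^r\le a/32$. Since $\mu\le a$, Lemma 12(c) shows that, with probability at least $3/4$, some cell contains a hidden mixed pair. Given the view, the scheme's answer is fixed and the two orders of this pair are equally likely. So the error probability is at least $3/8$, a contradiction. Thus $L^r>a/32$, and (4) gives the bound. ∎

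An error-free scheme loses one more round, because its last round must handle every input that is still possible, however unlikely. The counting of experiments that serve only one gene is similar to an argument for nonadaptive graph learning in [1].

**PROPOSITION 14.** *For $r\ge2$, a Las Vegas $r$-round scheme of any order that sorts $a$ red and $a$ blue genes has cost $\Omega(a^{1+1/(r-1)}/r)$.*

*Proof.* By (4), it suffices to prove that $L^{r-1}>a/32$. Take $h=r-2$. We may assume that $L^h\le a/32$. Let red tie-breakers be uniform in $(1,2)$, and blue ones uniform in $(0,1)\cup(2,3)$. Call a blue gene *low* or *high* accordingly.

Let $P$ be the set of pairs $(x,y)$ of hidden genes in a common cell, with $x$ red and $y$ high. By Lemma 12 and the Cauchy–Schwarz inequality,
$$\mathbb E|P|=\tfrac12\,\mathbb E\sum_c\alpha_c\beta_c\ge\frac{(\mathbb E\mu)^2}{2L^h}\ge\frac{9a^2}{32L^h}.$$

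Say that an experiment *belongs to* a hidden red gene $x$ if $x$ is its least gene and it contains no other red gene of the cell of $x$. Each experiment belongs to at most one gene. A pair $(x,y)\in P$ is *covered* if some experiment of round $r-1$ belongs to $x$ and contains $y$.

Given the view, an experiment of round $r-1$ is fixed, and so is the lowest cell that it meets. Suppose that it has $v$ hidden blue genes in that cell. It covers at most $v$ pairs, and it covers none unless all $v$ genes are high. So it covers at most $v2^{-v}\le1/2$ pairs in expectation.

Now fix the keys and the coins. For a hidden red gene $x$, let $U_x$ be the set of $y$ such that $(x,y)\in P$ is uncovered. For each $S\subseteq U_x$, change the tie-breakers of $S\cup\{x\}$ so that their cell reads
$$\text{low genes}\;<\;\text{other red genes}\;<\;S\;<\;x\;<\;\text{other high genes}.$$
This gives $2^{|U_x|}$ distinct functions. The change affects an experiment only if it belonged to $x$ and meets $S$.

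By Lemma 12(b) and the definition of $U_x$, all these functions give the original outputs in the first $r-1$ rounds. They therefore face the same last round, which must distinguish them. So at least $|U_x|$ experiments of that round belong to $x$.

Let $M_i$ be the number of experiments in round $i$. Summing over $x$ and taking expectations gives $\mathbb EM_r\ge\mathbb E|P|-\frac12\mathbb EM_{r-1}$. Thus $M\ge9a^2/(32L^{r-2})$. Since $L\ge M/a$, we obtain $L^{r-1}\ge9a/32$. ∎

### 5.3. The trade-off

We can now combine the bounds.

**THEOREM 15.** *Let $2\le q\le n$ and $r\ge1$. Put $\rho=r$ for Monte Carlo schemes, $\rho=\max\{1,r-1\}$ for Las Vegas schemes, and $\rho=\lceil r/2\rceil$ for deterministic schemes. The optimal cost of reconstructing a chain function on $n$ known regulators, with order $q$ and in $r$ rounds, is*
$$\Omega\Big(\frac{n^2}{q}+\frac{n^{1+1/\rho}}{\rho^2}\Big)\qquad\text{and}\qquad O\Big(\frac{n^2}{q}\log^2n+n^{1+1/\rho}\log^4n\Big).$$
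*In particular, it equals $n^2/q+n^{1+1/\rho}$ up to a polylogarithmic factor in $n$ that does not depend on $q$ or $r$.*

*Proof.* The lower bounds are Propositions 2, 9, 13, and 14. One-round Las Vegas schemes are covered by Proposition 13. The upper bounds are Propositions 7 and 11 with $j=\min\{\rho,\lfloor\log n\rfloor\}$. For $r=1$ it suffices to perturb all single genes and all pairs. For the last assertion, note that $\rho>\log n$ implies $n^{1+1/\rho}\le2n\le2n^2/q$. ∎

For Monte Carlo schemes with at least two rounds, finding the regulators requires no additional round.

**COROLLARY 16.** *For at most $n$ regulators among $N\ge n$ genes, order $2\le q\le N$, and $r\ge2$ rounds, the optimal Monte Carlo cost is $nN/q+n^{1+1/r}$ up to a polylogarithmic factor in $N$.*

*Proof.* The lower bound follows from Proposition 2 with $a=\lfloor n/2\rfloor$ and $b=N-a$, and from Theorem 15 with order $\min\{q,n\}$.

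For the upper bound, put $u=\min\{\lfloor q/2\rfloor,\lceil N/(4n)\rceil\}$ and $\Lambda=2\lceil\log N\rceil$. Cut each of $\Lambda$ independent random permutations of the genes into $\lceil N/u\rceil$ *bundles* of size at most $u$. Let $m$ be the total number of bundles.

In one permutation, two given genes share a bundle with probability at most $(u-1)/(N-1)\le1/(4n)$. So, with probability at least $1-N^{-3}$, every gene lies in a bundle that contains no regulator other than possibly itself.

Order and color the bundles by their least genes, breaking ties arbitrarily. An experiment on bundles is performed by perturbing their union. On the above event, each block of genes contains the least gene of some bundle. The blocks of bundles therefore correspond to the blocks of genes, and each gene belongs to the highest block in which one of its bundles appears. It remains to sort the bundles.

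If $u=\lceil N/(4n)\rceil$, then $10\le m\le4n\Lambda$. Apply Proposition 11 with order $\min\{m,\lfloor q/u\rfloor\}$ and $j=\min\{r,\lfloor\log m\rfloor\}$. Up to polylogarithmic factors the cost is $n^2u/q+n^{1+1/r}$, and $u\le2N/n$. The error probability is at most $3/m+N^{-3}<1/3$.

Otherwise $m=O(\Lambda N/q)$. Type all bundles in the first round. At most $n\Lambda$ of them are red, so the second round can compare all mixed pairs of bundles at cost $O(\Lambda^2nN/q)$. ∎

## 6. Concluding remarks

For known regulators, the limits on order and on rounds act separately, up to logarithmic factors. With $r$ rounds, raising the order beyond $n^{1-1/\rho}$ brings no further polynomial saving. To reach the exponent $1+1/j$ for a fixed $j\ge2$, with unrestricted order, a Monte Carlo scheme needs $j$ rounds, a Las Vegas scheme needs $j+1$, and a deterministic scheme needs $2j-1$.

Several questions remain open. We have not determined the logarithmic factors in Theorem 15, and the graphs and designs of Proposition 7 are not explicit. For error-free schemes with few rounds and $N\gg n$, the obstruction of Theorem 4 interacts with those of sections 4 and 5, and we do not know the resulting trade-off. Finally, our analysis covers a single chain and exact measurements. It would be of interest to extend it to noisy experiments and to the combinations of chains studied in [8].

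## References

[1] H. Abasi and N. H. Bshouty, *On learning graphs with edge-detecting queries*, in Proceedings of ALT, 2019; arXiv:1803.10639.

[2] N. Alon and Y. Azar, *The average complexity of deterministic and randomized parallel comparison-sorting algorithms*, SIAM J. Comput., 17 (1988).

[3] N. Alon, Y. Azar, and U. Vishkin, *Tight complexity bounds for parallel comparison sorting*, in Proceedings of FOCS, 1986.

[4] A. De Bonis, L. Gąsieniec, and U. Vaccaro, *Optimal two-stage algorithms for group testing problems*, SIAM J. Comput., 34 (2005).

[5] A. De Bonis and U. Vaccaro, *Improved algorithms for group testing with inhibitors*, Inform. Process. Lett., 67 (1998).

[6] A. G. D'yachkov and V. V. Rykov, *Bounds on the length of disjunctive codes*, Problems Inform. Transmission, 18 (1982).

[7] Z. Füredi, *On r-cover-free families*, J. Combin. Theory Ser. A, 73 (1996).

[8] I. Gat-Viks, R. M. Karp, R. Shamir, and R. Sharan, *Reconstructing chain functions in genetic networks*, SIAM J. Discrete Math., 20 (2006), pp. 727–740.

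[9] I. Gat-Viks and R. Shamir, *Chain functions and scoring functions in genetic networks*, Bioinformatics, 19, Supplement 1 (2003), pp. 108–117.

[10] R. Gelles, Z. Lotker, and F. Mallmann-Trenn, *Sorting in one and two rounds using t-comparators*, in Proceedings of DISC, 2024; arXiv:2405.12678.

[11] M. Goswami and R. Jacob, *On instance-optimal algorithms for a generalization of nuts and bolts and generalized sorting*, in Proceedings of APPROX/RANDOM, 2024; arXiv:2211.04601.

[12] R. Häggkvist and P. Hell, *Parallel sorting with constant time for comparisons*, SIAM J. Comput., 10 (1981).

[13] N. S. Mande, S. Sanyal, and V. Zamaraev, *Complexity of learning matchings and half graphs via edge queries*, arXiv:2507.03151, 2025.

[14] N. Pippenger, *Sorting and selecting in rounds*, SIAM J. Comput., 16 (1987).
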